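\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\cov}{\operatorname{cover}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{\textsc{Optimal coverage accuracy near the\\ group-weighted conformal threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Group-weighted conformal prediction (GWCP) computes one score threshold from a stratified sample and does not need the group of the test point. If group $k$ has target probability $q_k$ and contributes $n_k$ points, its coverage error is at most $\max_k q_k/n_k$, and this order is known to be tight for GWCP itself. We ask how much better any other method can do. For continuous scores and fixed group sizes, we find the minimax order of the two-sided coverage error among randomized thresholds that ignore the test group and lie between the GWCP quantiles at levels $1-\alpha\pm h$, where $\max_kq_k\le h<\min\{\alpha,1-\alpha\}/2$. The result covers unequal weights and sizes, with constants depending only on the size of the most heavily weighted group. For $K$ equally weighted groups of a fixed size $m$, the optimal error is of order $h(Kh)^{-m}$. Thus GWCP has the optimal rate when $m=1$, and every further point per group gains a factor $Kh$. The lower bound also applies to thresholds that ignore the test group and have concentrated training-conditional coverage. With sub-Gaussian concentration at scale $n^{-1/2}$, where $n=Km$, the optimal error is $n^{-(m+1)/2}$ up to a logarithmic factor.
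\end{abstract}

\section{Introduction}\label{sec:intro}
Split conformal prediction turns a pretrained score function and $n$ calibration points into a prediction set \citep{vovk2005}. For i.i.d.\ data with continuous scores, it offers two guarantees at once. After randomizing between adjacent order statistics, its marginal coverage is exactly $1-\alpha$. Its coverage conditional on the calibration data also concentrates around $1-\alpha$, with sub-Gaussian tails at scale $n^{-1/2}$ \citep{vovk2012}.

\citet{bb2024} study calibration data that are instead stratified. There are $n_k$ points from group $k$, for $k\in[K]=\{1,\dots,K\}$, and the test point comes from group $k$ with a known probability $q_k$. Their method, group-weighted conformal prediction (GWCP), uses the same threshold for all groups and loses at most $\max_kq_k/n_k$ in coverage. They give an example in which GWCP loses at least half this amount, so that one small group can be about as harmful as many. Raising the nominal level removes the loss, at the price of overcoverage of the same order on other distributions.

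That example concerns one method. In this paper we ask how much of the error is intrinsic to stratified calibration. We keep the requirement that the threshold does not use the test group, and we allow it to be chosen in any way between the GWCP quantiles at levels $1-\alpha-h$ and $1-\alpha+h$. For continuous scores and $\max_kq_k\le h<\min\{\alpha,1-\alpha\}/2$, we show that the smallest possible worst-case distance between the coverage and $1-\alpha$ is of order
\begin{equation}\label{eqn:Psi}
\Psi(h)=\max\left\{\sum_{k\in J}q_k\Big(\frac{q_k}{h}\Big)^{n_k}\ :\ J\subseteq[K],\ \sum_{k\in J}q_k\le h\right\}.
\end{equation}
The constants depend only on the size of a group with the largest $q_k$.

The group sizes, which divide the error of GWCP, appear as exponents in the optimal error. For instance, take $q_k\equiv1/K$, a fixed size $n_k\equiv m$, and $h=n^{-1/2}$, which is the scale of the sampling noise. The worst-case error of GWCP is of order $n^{-1}$ for every $m$, whereas the optimal errors for $m=1,2,3,\dots$ are of order
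\[n^{-1},\quad n^{-3/2},\quad n^{-2},\quad\dots\]
Up to logarithmic factors, these lower bounds hold for every threshold that ignores the test group and has the sub-Gaussian concentration described above. For such thresholds, with many groups of a fixed size, the two guarantees of the i.i.d.\ setting are therefore incompatible.

\paragraph{Outline of paper.}
Section~\ref{sec:background} reviews GWCP and related work, and Section~\ref{sec:setting} defines the class of methods that we compare. Section~\ref{sec:fixed} proves the lower bound and constructs a method that attains it. Section~\ref{sec:shift} applies the construction to random group sizes, and Section~\ref{sec:discussion} describes what remains open. The remaining proofs are in the appendix.

\section{Background: conformal prediction from a stratified sample}\label{sec:background}

\subsection{Group-weighted conformal prediction}
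We treat the score function $s(x,y)$ as fixed, so the data enter through the calibration scores $S_1,\dots,S_n$. The indices are partitioned into groups $I_1,\dots,I_K$ of sizes $n_k\geq1$, and $k(i)$ denotes the group of point $i$. The scores are independent, with $S_i\sim F_{k(i)}$. An independent test score $T$ is drawn from
\[F=\sum_{k=1}^Kq_kF_k,\]
where the $q_k>0$ are known and sum to one. Throughout, the distribution functions $F_k$ are unknown and continuous. We write $T_k$ for an independent draw from $F_k$, and $\tau=1-\alpha$ for the target level.

A threshold $\qh$ defines the prediction set $\widehat C_n(x)=\{y:s(x,y)\le\qh\}$. Its training-conditional coverage is $F(\qh)$, and its marginal coverage is
\[\cov(\qh)=\Pp\{T\le\qh\}=\E[F(\qh)].\]
Give point $i$ the weight $w_i=q_{k(i)}/n_{k(i)}$, let $w=\max_iw_i$, and define
\[\Qh(\lambda)=\textnormal{Quantile}_\lambda\Big(\sum_{i=1}^nw_i\delta_{S_i}\Big),\qquad N(t)=\sum_{i=1}^nw_i\one\{S_i<t\}.\]
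For $\lambda\in(0,1)$, we have $t\le\Qh(\lambda)$ if and only if $N(t)<\lambda$. The GWCP threshold is $\Qh(\tau)$, and
\begin{equation}\label{eqn:gwcp}
\lambda-w\le\cov\big(\Qh(\lambda)\big)\le\lambda+w.
\end{equation}
The first inequality is Theorem~4.1 of \citet{bb2024}. Both follow from their idea of swapping the test point with a calibration point of the same group, which we will use in the following form. Let $N_{-i}$ be $N$ with its $i$th term omitted.
\begin{itemize}
\item \emph{Swapping:} $N_{-i}(T_{k(i)})$ has the same distribution as $N_{-i}(S_i)=N(S_i)$.
\item \emph{Tiling:} almost surely, the intervals $[N(S_i),N(S_i)+w_i)$ partition $[0,1)$.
\end{itemize}
The coverage in \eqref{eqn:gwcp} equals $\sum_iw_i\Pp\{N(T_{k(i)})<\lambda\}$. Since $N_{-i}\le N\le N_{-i}+w_i$, swapping places it between $\E\sum_iw_i\one\{N(S_i)+w_i<\lambda\}$ and $\E\sum_iw_i\one\{N(S_i)<\lambda\}$. By tiling, both sums are within $w$ of $\lambda$.

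\subsection{Related work}
\paragraph{Coverage with grouped data.}
GWCP is a variant of weighted conformal prediction \citep{tibshirani2019} and is related to pooling methods for hierarchical data \citep{dunn2023,lee2023}. The term $\max_kq_k/n_k$ reappears in its recent extension to macro-coverage \citep{bdb2026}. In federated calibration with $q_k\propto n_k+1$, \citet{lu2023} obtain coverage between $1-\alpha$ and $1-\alpha+K/(n+K)$. The closest earlier lower bound that we know of is Proposition~A.2 of \citet{bb2024}, which computes the coverage of $\Qh(\tau)$ on a particular distribution. The minimax bounds of \citet{areces2024} and \citet{isaev2026} apply to arbitrary methods, but they concern conditional rather than marginal coverage.

\paragraph{Tools.}
Our lower bound compares two priors with matching moments, a technique developed for functional estimation \citep{lepski1999,wu2019}. It uses the familiar fact that $m$ Bernoulli trials reveal only $m$ moments of a mixing distribution (see, e.g., \citealp{tian2017}). Placing most groups on disjoint intervals is borrowed from the example of \citet{bb2024}. Our upper bound combines a jackknife \citep{quenouille1956} with iterated bias correction \citep{hall1988,jiao2020}, and correcting a prediction set by its estimated coverage goes back at least to \citet{beran1990}. The difficulty here is that no $F_k$ can be estimated consistently from a bounded number of points, so we control the iteration separately for every ordering of the scores.

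\section{Problem setting: one threshold for all groups}\label{sec:setting}
A \emph{rule} is a threshold $\qh\in[-\infty,\infty]$ that is a measurable function of the calibration scores, their group labels, and independent randomness. It may depend on $\alpha$ and on the $q_k$ and $n_k$. Like GWCP, it may not depend on the group of the test point. This is the relevant class when group membership is recorded during a study but is unavailable, or may not be used, at prediction time.

Coverage alone does not measure the quality of a rule. Returning $+\infty$ with probability $\tau$ and $-\infty$ otherwise gives exact coverage and no information. We therefore call $\qh$ an \emph{$h$-rule} if, for all continuous $F_1,\dots,F_K$,
\begin{equation}\label{eqn:band}
\Qh(\tau-h)\le\qh\le\Qh(\tau+h)\quad\textnormal{almost surely}.
\end{equation}
By \eqref{eqn:gwcp}, an $h$-rule and GWCP disagree about the test point with probability at most $2h+2w$. Section~\ref{sec:concentrated} replaces \eqref{eqn:band} with conditions that do not mention GWCP. We work in the range
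\begin{equation}\label{eqn:range}
q_*:=\max_kq_k\le h<\tfrac12\min\{\alpha,1-\alpha\}.
\end{equation}
For uniform target weights, the first inequality reads $h\ge1/K$.

\paragraph{The role of the test group.}
Our lower bound would be false if the test group $k$ could be used. To see this, draw $i$ uniformly from $I_k$ and $U\sim\textnormal{Unif}[0,1]$, and accept a score $t$ when $N_{-i}(t)+Uw_i<\tau$. The resulting threshold satisfies \eqref{eqn:band} with $h=w$. By swapping and tiling, its coverage is $\E\sum_iw_i\one\{N(S_i)+Uw_i<\tau\}=\tau$. The error studied below is thus the cost of not knowing the test group.

\section{Optimal coverage with fixed group sizes}\label{sec:fixed}

\subsection{Main result}
\begin{theorem}[Minimax coverage error]\label{thm:main}
Assume \eqref{eqn:range}, let $m$ be the size of any group with $q_k=q_*$, and define $\Psi(h)$ by \eqref{eqn:Psi}. There is a constant $C_m$, depending only on $m$, for which the following statements hold.
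\begin{enumerate}
\item[(a)] For every $h$-rule $\qh$, there are continuous $F_1,\dots,F_K$ with
\[|\cov(\qh)-(1-\alpha)|\ge\frac{\Psi(h)}{90\cdot18^m}.\]
\item[(b)] There is an $h$-rule $\qh$ such that, for all continuous $F_1,\dots,F_K$,
\[1-\alpha\le\cov(\qh)\le1-\alpha+C_m\Psi(h).\]
\end{enumerate}
\end{theorem}
In particular, $\Psi(h)$ is also the order of the least worst-case overcoverage among $h$-rules that never undercover.

When $q_k\equiv1/K$, we may take $m=\min_kn_k$. Let $K_m$ be the number of groups of this size. A set $J$ in \eqref{eqn:Psi} contains at most $\lfloor Kh\rfloor$ groups, and those of size greater than $m$ contribute at most $h(Kh)^{-m-1}=K^{-1}(Kh)^{-m}$ in total. Hence, within a factor of two,
\begin{equation}\label{eqn:uniform}
\Psi(h)\asymp\min\Big\{\frac{K_m}{K},\,h\Big\}\cdot(Kh)^{-m}.
\end{equation}
The table gives the orders, as $K$ grows, for the three designs simulated by \citet{bb2024}.
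\begin{center}
\begin{tabular}{lcc}
\hline
Group sizes & Worst-case error of GWCP & Optimal error\\
\hline
$n_k=1$ for all $k$ & $K^{-1}$ & $K^{-1}$\\
one $n_k=1$, all others $100$ & $K^{-1}$ & $K^{-1}(Kh)^{-1}$\\
$n_k=100$ for all $k$ & $K^{-1}$ & $K^{-1}(Kh)^{-99}$\\
\hline
\end{tabular}
\end{center}
The first two designs are equally hard for GWCP, but not for an optimal rule. More generally, if $m$ is fixed and $Kh\to\infty$, the order $1/K$ is optimal precisely when $m=1$ and the number of singleton groups is at least of order $Kh$.

We prove the two bounds in Sections~\ref{sec:lower} and~\ref{sec:upper} and combine them in Section~\ref{sec:combine}.

\subsection{A lower bound for all rules}\label{sec:lower}
The next result has absolute constants and places no restriction on the rule.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eqn:range}, and let $J\subseteq[K]$ satisfy $\sum_{k\in J}q_k\le h$. For a rule $\qh$, define the event
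\[\mathcal B=\Big\{\qh\notin[\Qh(\tau-h),\Qh(\tau+h)]\Big\}\cap\Big\{|F(\qh)-\tau|>h\Big\}.\]
For every rule, there are continuous $F_1,\dots,F_K$ such that
\[|\cov(\qh)-\tau|+\Pp(\mathcal B)\ \ge\ \frac1{45}\sum_{k\in J}q_k\Big(\frac{q_k}{18h}\Big)^{n_k}.\]
\end{theorem}
The proof makes $F$ linear near its $\tau$-quantile, with an unknown slope $D$. Accurate coverage then requires a nearly unbiased estimate of $1/D$, which small groups cannot supply.

\begin{proof}
\emph{Step 1: a family of distributions.}
List the groups with those in $J$ first, and consider the partial sums of the $q_k$ in this order. Let $\sigma_-$ be the largest partial sum strictly below $\tau-h$, and let $\sigma_+$ be the smallest one strictly above $\tau+h$. Since $h<\tau-h$, all groups in $J$ are counted in $\sigma_-$. Since every $q_k\le h$,
\[W:=\sigma_+-\sigma_-\in(2h,4h],\qquad H:=\sigma_+-\tau>h.\]
For a parameter $z\in[-1,1]^J$, let
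\[F_k=\begin{cases}
\frac{1+z_k}{2}\,\textnormal{Unif}[-1,0]+\frac{1-z_k}{2}\,\textnormal{Unif}[0,1],&k\in J,\\
\textnormal{Unif}[-1,0],&k\notin J\textnormal{ counted in }\sigma_-,\\
\textnormal{Unif}[0,1],&k\textnormal{ counted in }\sigma_+\textnormal{ but not in }\sigma_-,\\
\textnormal{Unif}[1,2],&\textnormal{otherwise}.
\end{cases}\]
Both $F$ and, almost surely, the weighted empirical distribution function are at most $\sigma_-$ at $0$ and equal to $\sigma_+$ at $1$. Therefore $\qh\notin[0,1]$ implies $\mathcal B$. For $t\in[0,1]$ we have $F(t)=\sigma_+-D(z)(1-t)$, where
\[D(z)=D_0-\frac12\sum_{k\in J}q_kz_k\ \ge W,\qquad D_0=W+\frac12\sum_{k\in J}q_k.\]
Let $\widetilde q$ be $\qh$ clipped to $[0,1]$, and put $g(z)=\E_z[1-\widetilde q\,]$. The coverage error of $\widetilde q$ is
\begin{equation}\label{eqn:e}
e(z)=H-D(z)g(z),\qquad\textnormal{and}\qquad|e(z)|\le|\cov(\qh)-\tau|+\Pp(\mathcal B).
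\end{equation}
The density of each score in group $k\in J$ is affine in $z_k$. Thus $g$ is a polynomial with degree at most $n_k$ in $z_k$, whatever the rule. It remains to bound $\max_z|e(z)|$ from below.

\emph{Step 2: two priors.}
Let $z_k=\cos\theta_k$ for independent $\theta_k\in[0,\pi]$. Under prior $0$ the density of $\theta_k$ is $1/\pi$. Under prior $1$ it is $\{1+\cos((n_k+1)\theta)\}/\pi$. Write $\E^{(0)}$ and $\E^{(1)}$ for the two expectations. Expanding $\cos^\ell\theta=2^{-\ell}(e^{\mathrm i\theta}+e^{-\mathrm i\theta})^\ell$ shows that $\E^{(1)}z_k^\ell\ge\E^{(0)}z_k^\ell\ge0$ for all $\ell\geq0$, and that
\[\E^{(1)}z_k^\ell-\E^{(0)}z_k^\ell=\begin{cases}0,&\ell\le n_k,\\2^{-(n_k+1)},&\ell=n_k+1.\end{cases}\]
By independence, $\E^{(1)}g=\E^{(0)}g$, and every monomial in $z$ has at least as large a mean under prior $1$ as under prior $0$. The series
\[\frac1{D(z)}=\sum_{\ell\ge0}D_0^{-\ell-1}\Big(\frac12\sum_{k\in J}q_kz_k\Big)^\ell\]
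converges absolutely and uniformly on $[-1,1]^J$, and all its coefficients are nonnegative. Keeping only the monomials $z_k^{n_k+1}$ gives
\[\E^{(1)}\frac1D-\E^{(0)}\frac1D\ \ge\ \frac1{D_0}\sum_{k\in J}\Big(\frac{q_k}{4D_0}\Big)^{n_k+1}.\]
On the other hand, \eqref{eqn:e} gives $H/D=g+e/D$, so the left side is at most $2\max_z|e(z)|/(HW)$. Using $H>h$, $W/D_0\ge4/5$ and $4D_0\le18h$, we obtain
\[\max_z|e(z)|\ \ge\ \frac{2h}5\sum_{k\in J}\Big(\frac{q_k}{18h}\Big)^{n_k+1}=\frac1{45}\sum_{k\in J}q_k\Big(\frac{q_k}{18h}\Big)^{n_k}.\qedhere\]
\end{proof}

\subsection{A rule that attains the bound}\label{sec:upper}
In this subsection we assume that $n_k\le M$ for all $k$. Larger groups will be divided into blocks later. The rule runs GWCP at a random level, whose distribution is adjusted to cancel a jackknife estimate of the coverage error.

\paragraph{A random level.}
Fix an infinitely differentiable nonincreasing function $\phi$ with $\phi=1$ on $(-\infty,-1]$, $\phi(u)+\phi(-u)=1$, and $\phi'<0$ on $[-\frac12,\frac12]$. Fix also an infinitely differentiable function $\chi$, supported in $[-\frac12,\frac12]$, with $\int\chi=1$. There is a $\beta_0>0$ such that $\phi+\widehat\beta\chi$ is nonincreasing whenever $|\widehat\beta|\le\beta_0$. Given such a $\widehat\beta$ computed from the data, draw $V\in[-1,1]$ and define $\qh$ by
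\begin{equation}\label{eqn:rule}
\Pp\{V>u\mid S_1,\dots,S_n\}=\phi(u)+\widehat\beta\chi(u),\qquad\qh=\Qh(\tau+hV).
\end{equation}
This is an $h$-rule.

\paragraph{A within-group jackknife.}
Let $R\subseteq[n]$ denote a set of removed points. A \emph{statistic} is a family $g(R)$ of bounded measurable functions of the scores such that $g(R)$ depends only on $(S_j)_{j\notin R}$. A \emph{kernel} $f_t(R)$ is defined in the same way, with an additional argument $t\in\mathbb R$. For either kind of object, set
\[\Delta_jg(R)=g(R)-g(R\cup\{j\}),\qquad\Delta_B=\prod_{j\in B}\Delta_j.\]
These operators commute and satisfy $\Delta_j^2=\Delta_j$. Moreover, $\Delta_Bg(R)=0$ if $B$ meets $R$. For a kernel $f$, define
\begin{equation}\label{eqn:J}
\cJ f(R)=\sum_{i\notin R}w_i\sum_{A\subseteq I_{k(i)}\setminus\{i\}}\binom{n_{k(i)}-1}{|A|}^{-1}\Delta_Af_{S_i}(R\cup\{i\}).
\end{equation}
No score indexed by $R$ is used, so $\cJ f$ is a statistic. It estimates the mean of $f$ at the test score, with a bias that involves only the highest difference within each group.

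\begin{lemma}\label{lem:jackknife}
For every kernel $f$,
\[\E f_T(\emptyset)=\E\,\cJ f(\emptyset)+\sum_{k=1}^Kq_k\,\E\,\Delta_{I_k}f_{T_k}(\emptyset).\]
\end{lemma}
\begin{proof}
For $i\notin A$ we have $\Delta_Af_t(\emptyset)-\Delta_{A\cup\{i\}}f_t(\emptyset)=\Delta_Af_t(\{i\})$. Sum this identity along an ordering of $I_k$, with $A$ the set of predecessors of $i$, and then average over all orderings, as in the formula for the Shapley value. The result is
\[f_t(\emptyset)-\Delta_{I_k}f_t(\emptyset)=\frac1{n_k}\sum_{i\in I_k}\sum_{A\subseteq I_k\setminus\{i\}}\binom{n_k-1}{|A|}^{-1}\Delta_Af_t(\{i\}).\]
Set $t=T_k$ and take expectations. Since $\Delta_Af_t(\{i\})$ does not depend on $S_i$, we may replace $T_k$ by $S_i$ in that term. Multiplying by $q_k$ and summing over $k$ proves the lemma.
\end{proof}

\paragraph{Choosing the adjustment.}
Define the kernels
\[u_t(R)=\frac1h\Big(\sum_{j\notin R}w_j\one\{S_j<t\}-\tau\Big),\qquad\Phi_t(R)=\phi(u_t(R)),\qquad\Gamma_t(R)=\chi(u_t(R)).\]
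The weights are not renormalized when points are removed. If $\widehat\beta=\beta(\emptyset)$ for a statistic $\beta$, then the rule \eqref{eqn:rule} accepts a score $t$ with conditional probability $(\Phi_t+\beta\Gamma_t)(\emptyset)$. In view of Lemma~\ref{lem:jackknife}, we would like $\cJ(\Phi+\beta\Gamma)=\tau$. This is the linear equation $\cL\beta=b$, where
\[\cL g=\frac{\cJ(g\Gamma)}h,\qquad b=\frac{\tau-\cJ\Phi}h.\]
We solve it approximately by a truncated Neumann series:
\begin{equation}\label{eqn:beta}
\beta=\sum_{\ell=0}^{2M}(\mathrm{Id}-\cL)^\ell b,\qquad\widehat\beta=\beta(\emptyset).
\end{equation}
Each term is a statistic. The value $\widehat\beta$ depends on the data only through the order in which the points appear when sorted by score.

\begin{proposition}[Groups of bounded size]\label{prop:upper}
For each $M\geq1$ there are constants $c'_M\in(0,1]$ and $C'_M$ with the following property. Suppose that all $n_k\le M$, that $q_*\le c'_Mh$, and that $h\le\frac12\min\{\alpha,1-\alpha\}$. Then, for all continuous $F_1,\dots,F_K$, we have $|\widehat\beta|\le\beta_0$ almost surely, and the rule given by \eqref{eqn:rule} and \eqref{eqn:beta} satisfies
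\[|\cov(\qh)-\tau|\le C'_M\Psi(h).\]
\end{proposition}

For the proof, put $\eta_i=w_i/h$, $\eta=\max_i\eta_i$, and $\eta_B=\prod_{i\in B}\eta_i$, with $\eta_\emptyset=1$. For fixed scores, an exponent $p\in\{\frac12,1\}$ and an integer $r\ge0$, define
\[\|g\|_{p,r}=\max\left\{\frac{|\Delta_Bg(R)|}{\eta_B^{\,p}}\ :\ |B|+|R|\le r\right\}.\]
The case $p=1$ controls the bias in Lemma~\ref{lem:jackknife}. The weaker case $p=\frac12$ shows that the terms of \eqref{eqn:beta} shrink.

\begin{lemma}\label{lem:norms}
Suppose that all $n_k\le M$, that $h\le\frac12\min\{\alpha,1-\alpha\}$, and that $(r+M)\eta\le1$. For any distinct scores and any statistic $g$, with implied constants depending only on $M$ and $r$:
\begin{enumerate}
\item[(a)] $\|b\|_{1,r}\lesssim1$ and $\|b\|_{1/2,r}\lesssim\sqrt\eta$;
\item[(b)] $\|\cL g\|_{1,r}\lesssim\|g\|_{1,r+M}$;
\item[(c)] $\|g-\cL g\|_{1/2,r}\lesssim\sqrt\eta\,\|g\|_{1/2,r+M}$;
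\item[(d)] $|\Delta_{I_k}(\Phi_t+g\Gamma_t)(\emptyset)|\lesssim(1+\|g\|_{1,M})\,\eta_{I_k}\one\{|u_t(\emptyset)|\le2\}$ for all $k$ and $t$.
\end{enumerate}
\end{lemma}
This lemma is deterministic and is proved in Appendix~\ref{app:lemma}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Here implied constants depend only on $M$. Since $\eta\le c'_M$, a small enough $c'_M$ lets us use Lemma~\ref{lem:norms} for all $r\le(2M+1)M$. Iterating parts (a)--(c) gives
\begin{equation}\label{eqn:three}
\|\beta\|_{1,M}\lesssim1,\qquad|\widehat\beta|\lesssim\sqrt\eta,\qquad\big|(\mathrm{Id}-\cL)^{2M+1}b\,(\emptyset)\big|\lesssim\eta^{M+1}.
\end{equation}
After decreasing $c'_M$, the second bound ensures that $|\widehat\beta|\le\beta_0$.

Let $f=\Phi+\beta\Gamma$, so that $\cov(\qh)=\E f_T(\emptyset)$. By \eqref{eqn:beta},
\[\cJ f=\tau-h(b-\cL\beta)=\tau-h(\mathrm{Id}-\cL)^{2M+1}b.\]
Combine this with Lemma~\ref{lem:jackknife}, Lemma~\ref{lem:norms}(d), \eqref{eqn:three}, and the inequality $\eta_{I_k}\le(q_k/h)^{n_k}$. We get
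\begin{equation}\label{eqn:twoterms}
|\cov(\qh)-\tau|\lesssim h\eta^{M+1}+\sum_{k=1}^Ky_k\Big(\frac{q_k}h\Big)^{n_k},\qquad y_k=q_k\Pp\{|u_{T_k}(\emptyset)|\le2\}.
\end{equation}
If $k$ is a group with $q_k/n_k=w$, the first term equals $w\eta^M\le q_k(q_k/h)^{n_k}\le\Psi(h)$.

For the second term, note that $|u_t(\emptyset)|\le2$ implies $|u_t(\{i\})|\le3$ for every $i$. Swapping and tiling then give
\[\sum_ky_k\le\E\sum_iw_i\one\{|N(S_i)-\tau|\le3h\}\le6h+w\le7h.\]
Thus $x=y/7$ lies in the polytope $\{x:0\le x_k\le q_k,\ \sum_kx_k\le h\}$. At a vertex of this polytope, at most one coordinate lies strictly between $0$ and $q_k$. The coordinates with $x_k=q_k$ form an admissible set in \eqref{eqn:Psi}, and so does the exceptional coordinate by itself. Hence $\sum_kx_k(q_k/h)^{n_k}\le2\Psi(h)$ on the whole polytope, and the second term in \eqref{eqn:twoterms} is at most $14\Psi(h)$.
\end{proof}

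\subsection{Combining the bounds}\label{sec:combine}
A group may be \emph{split} into blocks by giving a block of size $\ell$ from group $k$ the target weight $q_k\ell/n_k$ and the distribution $F_k$. This leaves the $w_i$, $\Qh$ and $F$ unchanged. Any coverage guarantee for the split design therefore holds for the original one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $q_*(q_*/h)^m\le\Psi(h)\le q_*$. Also, for any admissible set $J$ in \eqref{eqn:Psi},
\begin{equation}\label{eqn:large}
\sum_{k\in J:\,n_k>m}q_k(q_k/h)^{n_k}\le h(q_*/h)^{m+1}=q_*(q_*/h)^m.
\end{equation}

(a) The right side of \eqref{eqn:large} is the value in \eqref{eqn:Psi} of a single group of size $m$. So some admissible set containing only groups of size at most $m$ has value at least $\Psi(h)/2$. Apply Theorem~\ref{thm:lower} to this set, noting that $\Pp(\mathcal B)=0$ for an $h$-rule.

(b) Split every group of size greater than $m$ into blocks with sizes between $m+1$ and $M=2m+1$. Let $\Psi'$ be the function \eqref{eqn:Psi} for the split design. The bound \eqref{eqn:large} applies to the blocks, so $\Psi'(h)\le2\Psi(h)$, and hence $\Psi'(h/2)\le2^M\Psi'(h)\le2^{M+1}\Psi(h)$. Set
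\[\varepsilon=2^{M+1}C'_M\Psi(h),\qquad L=\max\{2/c'_M,\ 2^{M+2}C'_M\}.\]
Suppose first that $h\ge Lq_*$. Then $\varepsilon\le h/2$, and Proposition~\ref{prop:upper} applies to the split design with target level $\tau+\varepsilon$ and half-width $h/2$. It yields a rule that satisfies \eqref{eqn:band} and has coverage in $[\tau,\tau+2\varepsilon]$.

If instead $h<Lq_*$, take $\qh=\Qh(\tau+w)$. This is an $h$-rule, and by \eqref{eqn:gwcp} its coverage lies in $[\tau,\tau+2w]$. Finally, $w\le q_*\le L^m\Psi(h)$.
\end{proof}

\subsection{Rules with concentrated coverage}\label{sec:concentrated}
The same rates hold if closeness to GWCP is replaced by concentration of the training-conditional coverage. We state this for the balanced design. Infima range over rules and suprema over continuous $F_1,\dots,F_K$.

\begin{corollary}\label{cor:concentrated}
Fix $\alpha$ and $m$. Let $q_k\equiv1/K$ and $n_k\equiv m$, with $n=Km$ sufficiently large.
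\begin{enumerate}
\item[(a)] If $\sqrt{2m\log(n)/n}\le h<\frac12\min\{\alpha,1-\alpha\}$, then, with constants depending only on $m$,
\[\inf_{\qh}\,\sup\Big[|\cov(\qh)-\tau|+\Pp\{|F(\qh)-\tau|>h\}\Big]\asymp h(nh)^{-m}.\]
\item[(b)] Fix also $\kappa\ge15$. Let $\mathcal G$ be the class of rules satisfying $\Pp\{|F(\qh)-\tau|>x\}\le\kappa e^{-nx^2/\kappa}$ for all $x>0$ and all continuous $F_1,\dots,F_K$. Then, with constants depending only on $m$ and $\kappa$,
\[\frac{n^{-(m+1)/2}}{(\log n)^{(m-1)/2}}\ \lesssim\ \inf_{\qh\in\mathcal G}\,\sup|\cov(\qh)-\tau|\ \lesssim\ n^{-(m+1)/2}.\]
\end{enumerate}
\end{corollary}
See Appendix~\ref{app:cor} for the proof. By part (a), any rule with exact marginal coverage must, on some distribution, have a training-conditional error of constant size with probability at least of order $n^{-m}$. For randomized split conformal prediction with i.i.d.\ data, this probability is exponentially small.

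\section{Consequences under covariate shift}\label{sec:shift}
Now let the calibration labels be i.i.d.\ with unknown probabilities $p_1,\dots,p_K$, so that the $n_k$ are random. As in GWCP, an unobserved group puts its weight at $+\infty$ in the definition of $\Qh$. Theorem~5.1 of \citet{bb2024} bounds the loss of coverage by $4n^{-1}\max_kq_k/p_k$ when $\min_kp_k\ge8\log(n)/n$. Applying our construction conditionally on the group sizes gives a smaller order.

\begin{corollary}\label{cor:shift}
Fix $\alpha,\gamma\in(0,1)$ and $a,\rho\ge1$, and let $h=n^{-\gamma}$. For all sufficiently large $n$ there is an $h$-rule, not depending on the $p_k$, with the following property. If the $F_k$ are continuous, $\min_kp_k\ge a\log(n)/n$, and $\max_kq_k/p_k\le\rho$, then
\[|\cov(\qh)-(1-\alpha)|\le Cn^{1-7a/8},\]
where $C$ depends only on $\gamma$, $a$ and $\rho$.
\end{corollary}
The proof is in Appendix~\ref{app:cor}. With $a=8$ and bounded ratios $q_k/p_k$, the error bound improves from $O(n^{-1})$ to $O(n^{-6})$. This holds even when $\gamma$ is close to one, so that the level moves by much less than the sampling noise.

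\section{Discussion}\label{sec:discussion}
For continuous scores and in the range \eqref{eqn:range}, we have determined how accurately a single threshold near the GWCP quantile can be calibrated. With uniform target weights, the order $1/K$ is unavoidable when there are enough singleton groups. Each additional point in the smallest groups improves it by a factor $Kh$. No finite group sizes allow an $h$-rule to have exact coverage.

Several questions remain. Our rule is designed to establish the rate: for fixed $M$ it can be computed in time polynomial in $n$, but we have not optimized this cost or the constant $C_m$. The bounds are therefore not shown to match when $m$ grows with $n$. We also have no lower bound when some $q_k$ exceeds $h$, or for the random group sizes of Section~\ref{sec:shift}. Finally, for $m\geq2$, we do not know the correct logarithmic factor in Corollary~\ref{cor:concentrated}(b).

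\appendix
\section{Additional proofs}

\subsection{Bounds on the jackknife operator}\label{app:lemma}
\begin{proof}[Proof of Lemma~\ref{lem:norms}]
The scores are fixed throughout. Let $\mathcal W=\{t:|u_t(\emptyset)|\le2\}$. Since $\eta\le1$, tiling gives
\begin{equation}\label{eqn:window}
\sum_{i:\,S_i\in\mathcal W}\eta_i\le5.
\end{equation}

\emph{Step 1: differences of the kernels.}
Let $|E|+|R|\le r+M$. We may assume that $E\cap R=\emptyset$, since otherwise $\Delta_E$ vanishes at $R$. Removing a point $j\in E$ lowers $u_t$ by $\eta_j\one\{S_j<t\}$. Thus $\Delta_E\Phi_t(R)$ is an integral of $\phi^{(|E|)}$ over a box of volume at most $\eta_E$, and the same holds for $\Gamma$ with $\chi$ in place of $\phi$. Also, removing at most $r+M$ points changes $u_t$ by at most $1$. So if $t\notin\mathcal W$, then $\Phi_t$ is constant and $\Gamma_t$ is zero on all the sets involved. Hence
\begin{equation}\label{eqn:kernels}
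|\Delta_E\Phi_t(R)|\lesssim\eta_E\one\{t\in\mathcal W\}\ \textnormal{ if }E\ne\emptyset,\qquad|\Delta_E\Gamma_t(R)|\lesssim\eta_E\one\{t\in\mathcal W\}.
\end{equation}
Induction on $|E|$ gives the product rule
\begin{equation}\label{eqn:leibniz}
\Delta_E(g\Gamma_t)(R)=\sum_{E'\subseteq E}\Delta_{E'}\Gamma_t(R)\cdot\Delta_{E\setminus E'}g(R\cup E').
\end{equation}
Since $\eta_{E'}\le\eta_{E'}^{\,p}$, it follows for $p\in\{\frac12,1\}$ that
\begin{equation}\label{eqn:product}
|\Delta_E(g\Gamma_t)(R)|\lesssim\|g\|_{p,|E|+|R|}\ \eta_E^{\,p}\,\one\{t\in\mathcal W\}.
\end{equation}
Taking $E=I_k$, $R=\emptyset$ and $p=1$ in \eqref{eqn:kernels} and \eqref{eqn:product} proves (d).

\emph{Step 2: differences of $\cJ f$.}
From now on, $B$ and $R$ are disjoint and $|B|+|R|\le r$. As a function of $R$, the $i$th summand of \eqref{eqn:J} has the form $\one\{i\notin R\}\,G(R\cup\{i\})$. The operator $\Delta_i$ leaves such a function unchanged, and for $j\ne i$ the operator $\Delta_j$ acts on $G$. Therefore
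\begin{equation}\label{eqn:DJ}
\frac{\Delta_B\cJ f(R)}h=\sum_{i\notin R}\eta_i\sum_{A\subseteq I_{k(i)}\setminus\{i\}}\binom{n_{k(i)}-1}{|A|}^{-1}\Delta_{(B\setminus\{i\})\cup A}\,f_{S_i}(R\cup\{i\}).
\end{equation}
For each $i$ there are at most $2^{M-1}$ sets $A$, each with coefficient at most one. As $|A|\le M-1$, Step 1 applies to every term.

\emph{Step 3: Riemann sums.}
We have $u_{S_i}(R\cup\{i\})=u_{S_i}(R)$. For $i\notin R$, the intervals $[u_{S_i}(R),u_{S_i}(R)+\eta_i)$ partition $[-\tau/h,\ \alpha/h-\sum_{j\in R}\eta_j)$. This range contains $[-1,1)$, because $\tau/h\ge2$, $\alpha/h\ge2$ and $r\eta\le1$. The integrals of $\phi$ and $\chi$ over it are thus $\tau/h$ and $1$. The error of a Riemann sum is at most its mesh times the total variation of the integrand, so
\begin{equation}\label{eqn:riemann}
\sum_{i\notin R}\eta_i\Phi_{S_i}(R\cup\{i\})=\frac\tau h+O(\eta),\qquad\sum_{i\notin R}\eta_i\Gamma_{S_i}(R\cup\{i\})=1+O(\eta).
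\end{equation}

\emph{Step 4: parts (a) and (b).}
Take $f=\Phi$ in \eqref{eqn:DJ}. If $B=\emptyset$, the terms with $A\ne\emptyset$ sum to $O(\eta)$ by \eqref{eqn:window} and \eqref{eqn:kernels}. Together with \eqref{eqn:riemann}, this gives $|b(R)|\lesssim\eta$.

Suppose that $B\ne\emptyset$. There are boundedly many terms with $i\in B$, and each is $O(\eta_i\eta_{B\setminus\{i\}})=O(\eta_B)$; here we use $|\Phi|\le1$ when no difference is taken. Each term with $i\notin B$ is $O(\eta_i\eta_B\one\{S_i\in\mathcal W\})$, and these sum to $O(\eta_B)$ by \eqref{eqn:window}. Thus $|\Delta_Bb(R)|\lesssim\eta_B\le\sqrt{\eta\,\eta_B}$, which proves (a).

For (b), take $f=g\Gamma$ and split the sum in the same way, using \eqref{eqn:product} with $p=1$. This argument includes $B=\emptyset$, because \eqref{eqn:product} holds for $E=\emptyset$.

\emph{Step 5: part (c).}
By homogeneity, assume that $\|g\|_{1/2,r+M}\le1$. Take $f=g\Gamma$ in \eqref{eqn:DJ}, so that the left side is $\Delta_B\cL g(R)$. Call a quantity \emph{negligible} if it is $O(\sqrt{\eta\,\eta_B})$. By \eqref{eqn:product} with $p=\frac12$, each of the following sets of terms has a negligible sum.
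\begin{itemize}
\item Terms with $i\in B$. There are boundedly many, and each is $O(\eta_i\sqrt{\eta_{B\setminus\{i\}}})=O(\sqrt{\eta_i\eta_B})$.
\item Terms with $i\notin B$ and $A\not\subseteq B$. Here $\eta_{B\cup A}\le\eta\,\eta_B$, and \eqref{eqn:window} controls the sum over $i$.
\item Terms with $i\notin B$ and $\emptyset\ne A\subseteq B$. Here the group of $i$ meets $B$, so there are at most $rM$ choices of $i$. Each term is $O(\eta\sqrt{\eta_B})$.
\end{itemize}
The terms that remain are
\[\sum_{i\notin R\cup B}\eta_i\,\Delta_B(g\Gamma_{S_i})(R\cup\{i\}).\]
Expand them by \eqref{eqn:leibniz}. For $E'\ne\emptyset$ we have $\eta_{E'}\sqrt{\eta_{B\setminus E'}}\le\sqrt{\eta\,\eta_B}$, so these contributions are negligible by \eqref{eqn:window} and \eqref{eqn:kernels}. In the contribution of $E'=\emptyset$, write
\[\Delta_Bg(R\cup\{i\})=\Delta_Bg(R)-\Delta_{B\cup\{i\}}g(R).\]
The last difference is at most $\sqrt{\eta\,\eta_B}$ in absolute value, so its contribution is negligible as well. Up to negligible terms, $\Delta_B\cL g(R)$ therefore equals
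\[\Delta_Bg(R)\sum_{i\notin R\cup B}\eta_i\Gamma_{S_i}(R\cup\{i\})=\Delta_Bg(R)\,\big(1+O(\eta)\big).\]
The equality follows from \eqref{eqn:riemann}, since omitting the indices in $B$ changes the sum by $O(\eta)$. As $|\Delta_Bg(R)|\le\sqrt{\eta_B}$, we conclude that $\Delta_B(g-\cL g)(R)$ is negligible. This proves (c).
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:concentrated}]
In this design $w_i\equiv1/n$, and $\Psi(h)\asymp h(nh)^{-m}\ge n^{-m}$ by \eqref{eqn:uniform}. We first show that every $h$-rule satisfies
\begin{equation}\label{eqn:hoeffding}
\Pp\{|F(\qh)-\tau|>h+x\}\le2e^{-2nx^2}\quad\textnormal{for all }x\ge0.
\end{equation}
If $\tau+h+x<1$, choose $t$ with $F(t)=\tau+h+x$. The event $F(\qh)>F(t)$ implies $\Qh(\tau+h)>t$, and hence $n^{-1}\sum_i\one\{S_i\le t\}<F(t)-x$. This average of independent indicators has mean $F(t)$, so Hoeffding's inequality bounds the probability by $e^{-2nx^2}$. If $\tau+h+x\ge1$, the event is empty. The lower tail is handled in the same way.

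(a) The lower bound is Theorem~\ref{thm:lower} with $|J|=\lfloor Kh\rfloor$. For the upper bound, apply Theorem~\ref{thm:main}(b) with half-width $h/2$, which is at least $1/K$ for large $n$. By \eqref{eqn:hoeffding}, this rule has $\Pp\{|F(\qh)-\tau|>h\}\le2e^{-nh^2/2}\le2n^{-m}$.

(b) For the upper bound, apply Theorem~\ref{thm:main}(b) with $h=n^{-1/2}$. Since $(x-h)_+^2\ge x^2/2-h^2$, the bound \eqref{eqn:hoeffding} gives $\Pp\{|F(\qh)-\tau|>x\}\le2e^2e^{-nx^2}$. As $2e^2<15$, the rule belongs to $\mathcal G$. For the lower bound, apply (a) with $h=\sqrt{\kappa(m+1)\log(n)/n}$. For rules in $\mathcal G$, the probability term is at most $\kappa n^{-m-1}$, which is of smaller order than $h(nh)^{-m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Choose an integer $\ell$ with $(1-\gamma)\ell\ge a$, and let $M=2\ell-1$. If every $n_k\ge\ell$, split the groups into blocks with sizes between $\ell$ and $M$. If the split design satisfies the assumptions of Proposition~\ref{prop:upper}, use the rule of that proposition. In all other cases use $\Qh(\tau)$.

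Let $\mathcal E$ be the event that $n_k\ge np_k/40$ for all $k$. For a binomial variable $Z$ with mean $\mu$ and for $c\in(0,1)$, the Chernoff bound states that $\Pp\{Z\le c\mu\}\le e^{-\mu(1-c+c\log c)}$. At $c=1/40$ we have $1-c+c\log c>7/8$. Since $K\le n$, it follows that $\Pp(\mathcal E^c)\le n^{1-7a/8}$.

On $\mathcal E$, for large $n$, every $n_k\ge\ell$ and every block has weight at most $40M\rho/n\le c'_Mh$. Conditionally on the calibration labels, Proposition~\ref{prop:upper} then bounds the coverage error by
\[C'_M\,h\Big(\frac{40M\rho}{nh}\Big)^{\ell}\le C'_M(40M\rho)^\ell n^{-a}.\]
On $\mathcal E^c$ the conditional error is at most one. Averaging over the labels proves the claim.
\end{proof}

\end{document}
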